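# Free Material Optimization for Shells with a Free Midsurface of Square-Integrable Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum compliance Free Material Optimization (FMO) for Naghdi shells of fixed thickness, with the midsurface as a further design variable. The midsurface ranges over a closed set of uniformly locally bi-Lipschitz charts on a fixed domain, and its curvature is bounded only in $L^2$. For loads that depend weakly continuously on the chart and that some admissible design can carry, we prove that an optimal midsurface, material and displacement exist. On each such surface that can carry the load, the material problem is the Lagrange dual of a convex semidefinite program, and both problems have solutions. The earlier theory required one fixed chart of class $W^{2,\infty}$. Two examples show that the optimal compliance can be discontinuous in the midsurface and that the curvature bound cannot be omitted.

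**Keywords:** Free Material Optimization, Shape Optimization, Shells, Korn's Inequality, Compensated Compactness.

## 1 Introduction

The stiffness of a shell depends on both its shape and its material. Shape optimization of shells is widely used in computations; see [16] for a recent account. The existence results known to us, such as [4], rely on continuous dependence of the displacement on the geometry. They therefore need a class of surfaces that is compact in a topology in which curvatures converge strongly. A bound on the curvature does not give such compactness.

In Free Material Optimization [6] the design variable is the whole elasticity tensor. For solids, existence and duality were established in [27] and, for several loads, in [5]. Later work covers measure-valued tensors [9] and realizability constraints [25]. For Naghdi shells, Gaile [17] proved the existence of an optimal material and derived the associated semidefinite program; see also [18], and [26] for laminates. In [17] the midsurface is given in advance by a chart of class $W^{2,\infty}$.

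This regularity comes from the ellipticity theorem of Blouza and Le Dret [7]. For Koiter's model, Anicic, Le Dret and Raoult [3] admit Lipschitz charts with a Lipschitz normal, so the curvature is still bounded. Tambača and Tutek [23] reach Lipschitz surfaces by changing the model.

In this article we keep Naghdi's strains and strengthen the theorems of [17] in two ways.

1. The chart need only be locally bi-Lipschitz with square-integrable curvature. The exponent 2 is the smallest for which all smooth displacements have finite strain energy.
2. The midsurface is optimized together with the material. We assume uniform bi-Lipschitz and $L^2$ curvature bounds, but no compactness of the curvatures.

The second result appears to be new even for uniformly bounded curvature and a fixed isotropic material. It cannot follow from continuous dependence, which fails in this class (Example 1). We prove instead that the equilibrium equations are stable under weak convergence, although they contain the product of the bending moment and the curvature.

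That argument combines truncation, as in [8], with concentration compactness [20], as in the critical div–curl lemma [12]. It uses a planar estimate of Bourgain–Brezis type [10]. We also prove a Korn inequality for our surfaces, using the isothermal coordinates of [19, 21]. Once these facts are available, the duality argument follows [13, 17, 27].

**Table of frequently used symbols**

| Symbol | Description | Definition |
|---|---|---|
| $\mathcal A_\Lambda$ | admissible charts | (1) |
| $n$, $P$, $j$ | normal, tangential projection, area element | Sect. 2 |
| $\varepsilon_\Phi=(\gamma,\chi,\zeta)$ | membrane, bending and shear strains | (2) |
| $\mathcal U^0_\Phi$, $\mathcal U_\Phi$ | test displacements, energy space | (3), Lemma 2 |
| $\ell_\Phi$ | work of the loads | (5) |
| $\mathcal C_\Phi$, $\rho$ | admissible materials, density | (6) |

## 2 Naghdi's Shell Model

Let $\omega\subset\mathbb R^2$ be a bounded connected Lipschitz domain. The shell is clamped along $\partial\omega_0$, a non-empty finite union of open boundary arcs. Put $\Omega=\mathbb R^2\setminus\overline{\partial\omega_0}$. Greek indices take the values 1 and 2, and repeated indices are summed.

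For a chart $\Phi:\bar\omega\to\mathbb R^3$ we write
$$a_\alpha=\partial_\alpha\Phi,\quad j=|a_1\times a_2|,\quad n=a_1\times a_2/j,\quad P=I-n\otimes n,\quad dS=j\,d\xi .$$
The dual tangent basis is $a^\alpha$, and $\nabla_\Phi u=\partial_\alpha u\otimes a^\alpha$. For $\Lambda\ge1$, let $\mathcal A_\Lambda$ be the set of charts with
$$
\begin{gathered}
\Lambda^{-1}|\xi-\xi'|\le|\Phi(\xi)-\Phi(\xi')|\le\Lambda|\xi-\xi'|\quad\text{if }|\xi-\xi'|\le\Lambda^{-1},\\
|\Phi|\le\Lambda,\qquad n\in H^1(\omega;\mathbb R^3),\qquad\|\nabla n\|_{L^2}\le\Lambda .
\end{gathered}\tag{1}
$$
The last condition amounts to an $L^2$ bound on the principal curvatures. The chart itself need not have second derivatives. Every $W^{2,\infty}$ immersion of $\bar\omega$ lies in some $\mathcal A_\Lambda$, and so does the graph of every function in $W^{1,\infty}\cap H^2$.

**Lemma 1.** *The set $\mathcal A_\Lambda$ is compact under uniform convergence. If $\Phi_k\to\Phi$ in $\mathcal A_\Lambda$, then $n_k\rightharpoonup n$ in $H^1$ and $j_k\overset{*}{\rightharpoonup}j$ in $L^\infty$.*

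All lemmas are proved in Appendix A.

A displacement is a pair $v=(u,\theta)$ of $\mathbb R^3$-valued fields with $\theta\cdot n=0$. In the Cartesian form of [7], Naghdi's strains are
$$
\begin{aligned}
\gamma_{\alpha\beta}&=\tfrac12(\partial_\alpha u\cdot a_\beta+\partial_\beta u\cdot a_\alpha),\\
\chi_{\alpha\beta}&=\tfrac12(\partial_\alpha\theta\cdot a_\beta+\partial_\beta\theta\cdot a_\alpha+\partial_\alpha u\cdot\partial_\beta n+\partial_\beta u\cdot\partial_\alpha n),\\
\zeta_\alpha&=\tfrac12(\theta\cdot a_\alpha+\partial_\alpha u\cdot n).
\end{aligned}\tag{2}
$$
For smooth charts these are the strains of [17]. We regard $\gamma=\gamma_{\alpha\beta}a^\alpha\otimes a^\beta$ and $\chi=\chi_{\alpha\beta}a^\alpha\otimes a^\beta$ as symmetric $3\times3$ matrices, and $\zeta=\zeta_\alpha a^\alpha$ as a vector. All three are *tangential*, meaning that they annihilate $n$. We put $\varepsilon_\Phi(v)=(\gamma,\chi,\zeta)$.

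If $u=\xi^1e$ with a constant vector $e$, and $\theta=0$, then $\chi_{11}=e\cdot\partial_1n$. The same holds in the other direction. Thus $\nabla n\in L^2$ is necessary for all affine $u$ to have square-integrable strains. It is also sufficient for all fields in
$$\mathcal U^0_\Phi=\{(u,P\phi)|_\omega:\ u,\phi\in C_c^\infty(\Omega;\mathbb R^3)\}.\tag{3}$$

**Lemma 2.** *For every $\Phi\in\mathcal A_\Lambda$ there is a constant $K$ such that*
$$\|u\|_{H^1(\omega)}+\|\theta\|_{L^2(\omega)}+\|\theta\|_{L^1(\partial\omega)}\le K\|\varepsilon_\Phi(v)\|_{L^2(\omega)}\qquad\text{for all }v\in\mathcal U_\Phi^0.\tag{4}$$
*The completion $\mathcal U_\Phi$ of $\mathcal U^0_\Phi$ in the norm $\|\varepsilon_\Phi(\cdot)\|_{L^2}$ is a Hilbert space that embeds injectively in $H^1\times L^2$. If $\Phi\in W^{2,\infty}$, it is the usual space of pairs $(u,\theta)\in H^1\times H^1$ with $\theta\cdot n=0$ that vanish on $\partial\omega_0$, with an equivalent norm.*

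We take $\mathcal U_\Phi$ as the energy space. For unbounded curvature we do not claim that it contains every clamped field whose distributional strain lies in $L^2$.

The loads may depend on the chart. They are vector fields $f_\Phi\in L^2(\omega)$ and $g_\Phi,h_\Phi\in L^2(\partial\omega)$, measured per unit parameter area and length. Their work is
$$\ell_\Phi(v)=\int_\omega f_\Phi\cdot u\,d\xi+\int_{\partial\omega}(g_\Phi\cdot u+h_\Phi\cdot\theta)\,ds.\tag{5}$$
We call $\ell_\Phi$ *bounded* if it extends continuously to $\mathcal U_\Phi$. By Lemma 2, this holds whenever $h_\Phi\in L^\infty$ or $\Phi\in W^{2,\infty}$.

## 3 The Single Load Problem

Fix a thickness $t>0$, a resource $V>0$ and bounds $0\le\rho^-<\rho^+<\infty$. A material consists of two bounded measurable fields of symmetric positive semidefinite operators. The first, $C$, acts on tangential symmetric matrices, and the second, $D$, acts on tangent vectors. Both are extended by zero on the orthogonal complements. With $\rho=t(\operatorname{tr}C+\frac12\operatorname{tr}D)$, the admissible set is
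$$\mathcal C_\Phi=\Big\{(C,D):\ \rho^-\le\rho\le\rho^+,\ \int_\omega\rho\,dS\le V\Big\}.\tag{6}$$
Our traces refer to orthonormal frames, so they do not depend on the chart. For a single chart, the proofs apply equally to the traces in curvilinear components used in [17].

Define
$$J_\Phi((C,D),v)=\ell_\Phi(v)-\frac12\int_\omega\Big(t\,\gamma:C\gamma+\frac{t^3}{12}\chi:C\chi+t\,\zeta\cdot D\zeta\Big)dS$$
and
$$\operatorname{comp}(\Phi,C,D)=\sup_{v\in\mathcal U^0_\Phi}J_\Phi((C,D),v).$$
For a set $\mathcal S$ of charts, the design problem is
$$\min_{\Phi\in\mathcal S}\ \min_{(C,D)\in\mathcal C_\Phi}\operatorname{comp}(\Phi,C,D).\tag{7}$$
We make three assumptions.

- **(A1)** The set $\mathcal S\subset\mathcal A_\Lambda$ is closed under uniform convergence, and $\rho^-\int_\omega dS<V$ for each $\Phi\in\mathcal S$.
- **(A2)** If $\Phi_k\to\Phi$ uniformly in $\mathcal S$, then $f_{\Phi_k},g_{\Phi_k},h_{\Phi_k}$ converge weakly in $L^2$ to $f_\Phi,g_\Phi,h_\Phi$.
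- **(A3)** The functional $\ell_{\Phi_0}$ is bounded for at least one $\Phi_0\in\mathcal S$.

The set $\mathcal S$ can encode a prescribed boundary curve, an obstacle or an area bound. Assumption (A2) covers fixed loads, pressure loads and a prescribed weight per unit surface area. Assumption (A3) is necessary for (7) to have a finite value.

**Theorem 1.** *Assume (A1)–(A3).*

*(i) Every sequence of admissible designs has a subsequence for which $\Phi_k\to\Phi$ uniformly and $j_k(C_k,D_k)\overset*\rightharpoonup j(C,D)$ in $L^\infty$, with $(\Phi,C,D)$ admissible. Under this convergence,*
$$\operatorname{comp}(\Phi,C,D)\le\liminf_k\operatorname{comp}(\Phi_k,C_k,D_k).$$

*(ii) Problem (7) has a solution $(\Phi^*,C^*,D^*)$ of finite compliance. Moreover, there is $v^*\in\mathcal U_{\Phi^*}$ such that $((C^*,D^*),v^*)$ is a saddle point of $J_{\Phi^*}$ on $\mathcal C_{\Phi^*}\times\mathcal U_{\Phi^*}$.*

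The existence theorem of [17] corresponds to $\mathcal S=\{\Phi\}$ with $\Phi\in W^{2,\infty}$.

*Proof.* (i) Lemma 1 and weak* compactness give a convergent subsequence. The constraints in (6) are linear inequalities in $j$, $jC$ and $jD$, so they pass to the limit. Positive semidefiniteness is preserved. So is tangentiality, because $n_k\to n$ strongly in $L^2$.

We say that a tangential field $\sigma=(N,M,m)\in L^2$, with $N$ and $M$ symmetric, is *in equilibrium on $\Phi$* if
$$\int_\omega\sigma\cdot\varepsilon_\Phi(v)\,d\xi=\ell_\Phi(v)\qquad\text{for all }v\in\mathcal U^0_\Phi .$$
The main step is the following lemma.

**Lemma 3.** *Let $\Phi_k\to\Phi$ uniformly in $\mathcal A_\Lambda$, and let the loads converge as in (A2). If $\sigma_k$ is in equilibrium on $\Phi_k$ and $\sigma_k\rightharpoonup\sigma$ in $L^2$, then $\sigma$ is in equilibrium on $\Phi$.*

We may assume that $c_k=\operatorname{comp}(\Phi_k,C_k,D_k)$ has a finite limit. Put
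$$A_k=j_k\operatorname{diag}\big(tC_k,\tfrac{t^3}{12}C_k,tD_k\big),$$
and define $A$ in the same way for the limit design. Replacing $v$ by its multiples in the definition of $c_k$ gives
$$\ell_{\Phi_k}(v)^2\le2c_k\|A_k^{1/2}\varepsilon_{\Phi_k}(v)\|_{L^2}^2 .$$
By the Riesz theorem there is $w_k$ with $\|w_k\|_{L^2}^2\le2c_k$ such that $\sigma_k=A_k^{1/2}w_k$ is in equilibrium on $\Phi_k$. A subsequence of $\sigma_k$ converges weakly in $L^2$ to some $\sigma$.

For $v\in\mathcal U^0_\Phi$ and $e=\varepsilon_\Phi(v)$, Young's inequality gives
$$\int_\omega\big(\sigma_k\cdot e-\tfrac12e\cdot A_ke\big)d\xi\le\tfrac12\|w_k\|_{L^2}^2\le c_k .$$
By Lemma 3 and $A_k\overset*\rightharpoonup A$, the left side tends to $J_\Phi((C,D),v)$. Taking the supremum over $v$ proves (i).

(ii) By (A1), every $\mathcal C_\Phi$ contains a pair $(C_0,D_0)$ of positive multiples of the tangential identities. By (A3), this pair has finite compliance on $\Phi_0$. Part (i) therefore gives a minimizer $(\Phi^*,C^*,D^*)$ of finite compliance. Since $C^*$ and $D^*$ are bounded, $\ell_{\Phi^*}$ is bounded.

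The set $\mathcal C_{\Phi^*}$ is convex and weak* compact. The functional $J_{\Phi^*}$ is affine and weak* continuous in $(C,D)$, and concave and continuous in $v$. The minimax theorem [15] gives
$$\operatorname{comp}(\Phi^*,C^*,D^*)=\sup_{v\in\mathcal U_{\Phi^*}}\ \min_{(C,D)\in\mathcal C_{\Phi^*}}J_{\Phi^*}((C,D),v).$$
The inner minimum is concave and upper semicontinuous in $v$. It is at most $J_{\Phi^*}((C_0,D_0),v)$, which tends to $-\infty$ as $\|v\|\to\infty$. Hence the supremum is attained at some $v^*$, and we obtain a saddle point. $\square$

**Corollary.** *Assume (A1).*

*(a) Under (A2) and (A3), an optimal midsurface in $\mathcal S$ also exists when the material is a fixed positive definite isotropic one.*

*(b) For any family of loads, each satisfying (A2), the supremum of the compliances attains its minimum in $[0,\infty]$ over the admissible designs.*

*Proof.* Isotropic tensors are continuous functions of $n$. Lemma 1 thus gives $j_k(C_k,D_k)\overset*\rightharpoonup j(C,D)$ in case (a), and the proof of lower semicontinuity applies. For (b), a supremum of lower semicontinuous functions is lower semicontinuous. $\square$

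## 4 The Primal Problem

We now eliminate the material. For a given chart, consider the convex semidefinite program
$$
\begin{aligned}
\max\quad&\ell_\Phi(v)-\alpha V-\int_\omega(\rho^+\beta_u-\rho^-\beta_l)\,dS\\
\text{over}\quad&v\in\mathcal U_\Phi,\quad\alpha\ge0,\quad0\le\beta_u,\beta_l\in L^1(\omega),\\
\text{subject to}\quad&\Gamma(v):=\tfrac12\gamma\otimes\gamma+\tfrac{t^2}{24}\chi\otimes\chi\preceq(\alpha+\beta_u-\beta_l)I,\\
&\zeta\otimes\zeta\preceq(\alpha+\beta_u-\beta_l)I .
\end{aligned}\tag{8}
$$
Its Lagrangian, with the multipliers $tC$ and $tD/2$, is
$$L=J_\Phi+\alpha\Big(\int_\omega\rho\,dS-V\Big)+\int_\omega\big(\beta_u(\rho-\rho^+)+\beta_l(\rho^--\rho)\big)dS.$$
Here $(C,D)$ ranges over all materials, without the constraints (6).

**Theorem 2.** *Let $\Phi\in\mathcal A_\Lambda$, let $\ell_\Phi$ be bounded, and let $\rho^-\int_\omega dS<V$. Then (8) has a solution, and its value is $\min_{\mathcal C_\Phi}\operatorname{comp}(\Phi,\cdot)$. The saddle points of $L$ are exactly the pairs formed by an optimal material and a solution of (8). In particular, this holds on the optimal midsurface $\Phi^*$ of Theorem 1.*

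*Proof.* Fix $v$ and let $w=\max\{\lambda_{\max}(\Gamma(v)),|\zeta|^2\}\in L^1$. The matrix constraints say that $w\le\alpha+\beta_u-\beta_l$. The energy density satisfies
$$\langle tC,\Gamma(v)\rangle+\langle\tfrac t2D,\zeta\otimes\zeta\rangle\le\rho w.$$
For a given $\rho$, equality can be reached. Where $w=\lambda_{\max}(\Gamma(v))$, take $tC=\rho\,q\otimes q$ and $D=0$, with $q$ a measurable tangential unit eigenvector for $w$. Elsewhere take $C=0$ and $tD=2\rho\,\zeta\otimes\zeta/|\zeta|^2$. Consequently
$$\min_{\mathcal C_\Phi}J_\Phi(\cdot,v)=\ell_\Phi(v)-\max_\rho\int_\omega\rho w\,dS,$$
where $\rho$ is subject to the bounds in (6). For such $\rho$ and feasible $(\alpha,\beta_u,\beta_l)$,
$$\int_\omega\rho w\,dS\le\alpha V+\int_\omega(\rho^+\beta_u-\rho^-\beta_l)\,dS.\tag{9}$$

Let $\alpha\ge0$ be the smallest number for which the density equal to $\rho^+$ on $\{w>\alpha\}$, and to $\rho^-$ elsewhere, has integral at most $V$. If $\alpha>0$, minimality allows us to raise this density on $\{w=\alpha\}$, within the bounds, until its integral is $V$. With $\beta_u=(w-\alpha)_+$ and $\beta_l=(\alpha-w)_+$, equality then holds in (9).

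Maximizing (8) at fixed $v$ thus yields $\min_{\mathcal C_\Phi}J_\Phi(\cdot,v)$, and this maximum is attained. Theorem 1 for $\mathcal S=\{\Phi\}$ now gives a solution of (8) and the equality of the values.

Finally, the supremum of $L$ over $(v,\alpha,\beta_u,\beta_l)$ is the compliance on $\mathcal C_\Phi$ and $+\infty$ elsewhere. The infimum of $L$ over $(C,D)$ is the objective of (8) at feasible points and $-\infty$ elsewhere. Since the optimal values agree, the saddle points are as stated. $\square$

## 5 Examples

In both examples $\omega=(0,1)^2$, the edge $\xi^1=0$ is clamped, and $\rho^-=0$. We write $\mathbf i=(1,0,0)$ and $q=a_1\otimes a_1$, and let $c(\Phi)$ denote the minimal compliance over $\mathcal C_\Phi$. The charts converge uniformly to the flat chart $\Phi_\infty=(\xi^1,\xi^2,0)$.

**Example 1 (the optimal compliance is discontinuous).** Let $V\le\rho^+$ and $\kappa>0$. Put
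$$\kappa_k(s)=\kappa\operatorname{sign}\sin(2\pi ks),\qquad\tau_k(s)=\int_0^s\kappa_k,$$
$$\Phi_k=\Big(\int_0^{\xi^1}\cos\tau_k,\ \xi^2,\ \int_0^{\xi^1}\sin\tau_k\Big).$$
These charts are bounded in $W^{2,\infty}$ and converge in $C^1$. The only load is $h=\mathbf i$ on the edge $\xi^1=1$, where $a_1=\mathbf i$.

Since $\chi_{11}=\partial_1(\theta\cdot a_1)-\kappa_k\gamma_{11}$, we have
$$\ell(v)=\int_\omega(\chi_{11}+\kappa_k\gamma_{11})\,d\xi.$$
Put $b=\kappa^2+12/t^2$. The material $tC=Vq\otimes q$, $D=0$ has compliance at most $b/(2V)$, by pointwise maximization.

Conversely, take $\theta=(b\xi^1/V)a_1$, and let $u=u(\xi^1)$ solve
$$u'=(\kappa_k/V)a_1-(b\xi^1/V)n,\qquad u(0)=0.$$
The only non-zero strains are $\gamma_{11}=\kappa_k/V$ and $\chi_{11}=12/(t^2V)$. Hence $w=b/(2V^2)$ and $\ell(v)=b/V$, so every admissible material has compliance at least $b/(2V)$. The same computation applies with $\kappa=0$. Therefore
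$$c(\Phi_k)=\frac{\kappa^2+12/t^2}{2V}>\frac{12/t^2}{2V}=c(\Phi_\infty).$$

**Example 2 (the curvature bound is needed).** Let
$$\Phi_k=\big(\xi^1,\xi^2,s_kk^{-1}\sin(2\pi k\xi^2)\big),$$
where $s_k>0$ increases strictly to 1. These charts are uniformly bi-Lipschitz. Their areas $S_k>1$ increase strictly and are bounded. Take $V\ge\rho^+\sup_kS_k$, and apply the traction $g=(j_k/S_k)\mathbf i$ on $\xi^1=1$. It converges weakly to $\mathbf i$, which we take as the load on $\Phi_\infty$.

Now $\ell(v)=S_k^{-1}\int_\omega\gamma_{11}\,dS$. The material $tC=\rho^+q\otimes q$, $D=0$ gives an upper bound for $c(\Phi_k)$. The displacement $u=\xi^1\mathbf i/(\rho^+S_k)$, $\theta=0$ gives the same lower bound. We find
$$c(\Phi_k)=\frac1{2\rho^+S_k},\qquad c(\Phi_\infty)=\frac1{2\rho^+}.$$
Thus (7) has no solution on $\mathcal S=\{\Phi_k\}_k\cup\{\Phi_\infty\}$. This set satisfies every assumption of Theorem 1 except the uniform bound on $\|\nabla n\|_{L^2}$.

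## A Proof of Lemmas 1, 2 and 3

### Proof of Lemma 1

The argument is close to that of [2]. Along a subsequence, $\Phi_k\to\Phi$ uniformly and weak* in $W^{1,\infty}$, and $n_k\to\hat n$ weakly in $H^1$ and strongly in $L^2$. The pointwise bounds in (1) persist. We also obtain $|\hat n|=1$ and $\hat n\cdot a_\alpha=0$.

By the weak continuity of Jacobians,
$$\Lambda^{-2}\le j_k=n_k\cdot(a_1^k\times a_2^k)\overset*\rightharpoonup\hat n\cdot(a_1\times a_2).$$
Hence $\hat n=n$, and the last limit is $j$. $\square$

### Proof of Lemma 2

Let $\mathbb D$ be the unit disc, and let $E(y)$ be the symmetric gradient of a planar vector field $y$. We use four known results.

**(F1)** If $n\in H^1(\mathbb D;S^2)$ and $\|\nabla n\|_2$ is small, there is an orthonormal frame $e_1,e_2\in H^1$ with $e_1\times e_2=n$ and $\|\nabla e_\alpha\|_2\le c\|\nabla n\|_2$. See [19, Lemma 5.1.4] and [22, (I.6)].

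**(F2)** Let $\mathsf a$ be symmetric, bounded, measurable and uniformly elliptic on $\mathbb D$, and let $p,q\in H^1$. Then $\operatorname{div}(\mathsf a\nabla\lambda)=\det(\nabla p,\nabla q)$ has a solution $\lambda\in H^1_0$ with
$$\|\lambda\|_\infty+\|\nabla\lambda\|_2\le c\|\nabla p\|_2\|\nabla q\|_2.$$
The constant depends only on the ellipticity bounds [14].

**(F3)** On a bounded John domain $G$, every $r\in L^2$ of mean zero equals $\operatorname{div}\psi$ for some $\psi\in H^1_0$ with $\|\nabla\psi\|_2\le c\|r\|_2$. The constant depends only on the John constants and the diameter [1].

**(F4)** On a disc $B$ of radius $R$, every $y\in H^1$ admits a planar infinitesimal rigid motion $\mathsf R$ with $\|y-\mathsf R\|_{L^1(B)}\le cR\|E(y)\|_{L^1(B)}$. Compactly supported fields of bounded deformation satisfy $\|y\|_{L^2(\mathbb R^2)}\le c|E(y)|(\mathbb R^2)$. See [24, Ch. II].

*Step 1: isothermal coordinates up to the boundary.* Every point of $\bar\omega$ has arbitrarily small closed relative neighbourhoods which, after dilation, are bi-Lipschitz images of $\bar{\mathbb D}$. The bi-Lipschitz constant depends only on $\omega$. Pull back to $\mathbb D$, preserving orientation, and dilate $\Phi$ and $u$ by the same factor. This changes only the weight of $\chi$.

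We may thus assume that $\Phi$ is bi-Lipschitz on $\bar{\mathbb D}$ and that $\|\nabla n\|_2\le\delta$, with $\delta$ as small as we wish. In Steps 1–3 the constants $c$ depend only on $\omega$ and $\Lambda$.

Take the frame of (F1), and put $\vartheta=(e_1+ie_2)\cdot d\Phi$ and $\mathsf A=e_2\cdot de_1$. Then $d\vartheta=-i\mathsf A\wedge\vartheta$. The Hodge star of the induced metric satisfies $(*\beta)\wedge\vartheta=i\beta\wedge\vartheta$ for real one-forms $\beta$.

Since $d\mathsf A$ is a sum of Jacobians, (F2) gives a solution of $d{*d\lambda}=d\mathsf A$ with $\|\lambda\|_\infty+\|\nabla\lambda\|_2\le c\delta^2$. Write $\mathsf A=*d\lambda+d\tau$, where $\|\nabla\tau\|_2\le c\delta$. Then
$$d(e^{-\lambda+i\tau}\vartheta)=e^{-\lambda+i\tau}(-d\lambda-i{*d\lambda})\wedge\vartheta=0.$$
After rotating the frame by $\tau$, we obtain a Lipschitz map $x:\bar{\mathbb D}\to\mathbb R^2$ with $dx^\alpha=e^{-\lambda}e_\alpha\cdot d\Phi$.

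Let $Q$ be the matrix with rows $e^{-\lambda}e_1$, $e^{-\lambda}e_2$ and $n$, so that $d(x,0)=Q\,d\Phi$. Given $\xi,\xi'$ at distance $s$, let $\bar Q$ be the mean of $Q$ over the convex set $\mathbb D\cap B(\xi,2s)$. The Sobolev–Poincaré inequality bounds the $L^4$ norm of $Q-\bar Q$ on this set by $c\delta s^{1/2}$. In particular, $\bar Q$ is within $c\delta$ of $SO(3)$. Morrey's inequality gives
$$\big|(x(\xi)-x(\xi'),0)-\bar Q(\Phi(\xi)-\Phi(\xi'))\big|\le c\delta s.$$
For small $\delta$, the map $x$ is therefore bi-Lipschitz with constant $c$.

From now on we use the coordinates $x$ on $G=x(\mathbb D)$. In these coordinates,
$$a_\alpha=e^\lambda e_\alpha,\qquad\|\nabla a_\alpha\|_{L^2(G)}+\|\nabla n\|_{L^2(G)}\le c\delta.$$

*Step 2: inequalities on $G$.* The domain $G$ is a John domain with controlled constants, so (F3) applies. Next, (F2) for the Laplacian, an integration by parts and the change of variables $x$ give
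$$\Big|\int_Gz\det(\nabla p,\nabla q)\Big|\le c\|\nabla z\|_2\|\nabla p\|_2\|\nabla q\|_2\tag{10}$$
for $z\in H^1\cap L^\infty$, $p\in H^1$ and $q\in H^1_0$.

We also need that every $y\in H^1(G;\mathbb R^2)$ admits a planar rigid motion $\mathsf R_0$ with
$$\|y-\mathsf R_0\|_{L^2(G)}+\|y-\mathsf R_0\|_{L^1(\partial G)}\le c\|E(y)\|_{L^1(G)}.\tag{11}$$
Trace inequalities of this kind are proved in [11]. We give an argument that shows the uniformity of the constant.

By density, let $y$ be Lipschitz. For $z=x(\xi)\in\partial G$, consider the discs $B_l$, $l\ge0$, with centres $x((1-\kappa^l)\xi)$ and radii $R_l=\kappa^l/c$. Choose $c$ large and then $\kappa<1$ close to 1. The discs lie in $G$ and have bounded overlap, and consecutive discs share a fixed fraction of their area. On $B_l$, both the distance to $z$ and the distance $d$ to $\partial G$ are comparable to $R_l$. The disc $B_0$ does not depend on $z$.

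The rigid motions $\mathsf R_l$ given by (F4) on $B_l$ satisfy
$$|\mathsf R_l(z)-\mathsf R_{l+1}(z)|\le cR_l^{-1}\|E(y)\|_{L^1(B_l\cup B_{l+1})},\qquad\mathsf R_l(z)\to y(z).$$
Summing gives
$$|y(z)-\mathsf R_0(z)|\le c\int_{\{z'\in G:\ |z'-z|\le c\,d(z')\}}\frac{|E(y)(z')|}{d(z')}\,dz'.$$
The part of $\partial G$ in a disc of radius $R$ has length at most $cR$. Integration in $z$ therefore proves the boundary estimate in (11). The $L^2$ estimate follows by applying the second part of (F4) to the zero extension of $y-\mathsf R_0$.

*Step 3: the local estimate.* The rigid displacements $(u_0+\varpi\times\Phi,\ \varpi\times n)$, with $u_0,\varpi\in\mathbb R^3$, have zero strain. Given $v\in\mathcal U^0_\Phi$, put
$$y_\alpha=\theta\cdot a_\alpha,\qquad r=\tfrac12(\partial_1u\cdot a_2-\partial_2u\cdot a_1).$$
For a rigid displacement,
$$(y_1,y_2,r)=(e^\lambda\varpi\cdot e_2,\ -e^\lambda\varpi\cdot e_1,\ e^{2\lambda}\varpi\cdot n).$$
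The mean of this linear map of $\varpi$ is within $c\delta$ of an orthogonal map, so it is invertible. After subtracting a rigid displacement, we may thus assume that $u$, $y$ and $r$ have mean zero on $G$.

Write $H=\|\nabla u\|_2+\|\theta\|_2$ and $\mathcal E=\|\varepsilon_\Phi(v)\|_2$, with norms on $G$. By (2),
$$E(y)_{\alpha\beta}=\chi_{\alpha\beta}+\operatorname{sym}\big(\theta\cdot\partial_\alpha a_\beta-\partial_\alpha u\cdot\partial_\beta n\big).\tag{12}$$
Hence $\|E(y)\|_1\le c(\mathcal E+\delta H)$.

Place the origin at the centroid of $G$, and write $\mathsf R_0=p_0+q_0x^\perp$ in (11). Since $y$ has mean zero, $|p_0|\le c(\mathcal E+\delta H)$. To estimate $q_0$, take $\eta\in C_c^\infty(B_0)$ with $\int\eta=1$ and $|\nabla\eta|\le c$. Because $y_\alpha=2\zeta_\alpha-n\cdot\partial_\alpha u$, inequality (10) gives
$$\Big|\int_Gy\cdot\nabla^\perp\eta\Big|\le c(\mathcal E+\delta H).$$
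On the other hand, $\int_G\mathsf R_0\cdot\nabla^\perp\eta=-2q_0$. So $q_0$ obeys the same bound as $p_0$, and
$$\|\theta\|_{L^2(G)}+\|\theta\|_{L^1(\partial G)}\le c(\mathcal E+\delta H).\tag{13}$$

Now solve $\operatorname{div}\psi=r$ by (F3). We have the pointwise identity
$$a_\beta\cdot(\partial_1u\,\partial_2\psi^\beta-\partial_2u\,\partial_1\psi^\beta)=r\operatorname{div}\psi+O(|\gamma||\nabla\psi|).$$
Integrating it and using (10) yields $\|r\|_2\le c(\mathcal E+\delta H)$.

Finally, $|\nabla u|\le c(|\gamma|+|r|+|\zeta|+|\theta|)$. Therefore $H\le c(\mathcal E+\delta H)$, and a small $\delta$ gives $H\le c\mathcal E$. Together with (13) and Poincaré's inequality, this proves (4) on the patch, up to a rigid displacement.

*Step 4: conclusion.* Cover $\bar\omega$ by the relative interiors of finitely many patches. If $u_0+\varpi\times\Phi$ vanishes on an open set, then $\varpi=u_0=0$. The rigid displacements belonging to overlapping patches therefore differ by at most $K\|\varepsilon_\Phi(v)\|_2$. Since $\omega$ is connected, (4) holds for $v-v_0$ with a single rigid displacement $v_0$.

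As $v$ is clamped, $\|v_0\|_{L^1(\partial\omega_0)}\le K\|\varepsilon_\Phi(v)\|_2$. It remains to see that the left side is a norm on rigid displacements. The trace of $n$ is a unit vector orthogonal to the boundary derivative $\partial_s\Phi\ne0$. Indeed, this orthogonality holds on almost every translate of a local boundary graph into $\omega$. As the translates approach the boundary, $n$ converges strongly in $L^2$ and $\partial_s\Phi$ converges weak*.

If $v_0=0$ on $\partial\omega_0$, then $\varpi\times\partial_s\Phi=\varpi\times n=0$ there. Thus $\varpi=0$, and then $u_0=0$. This proves (4).

By (2) and (12), the strains in the coordinates $x$ depend continuously, as distributions, on $(u,\theta)\in H^1\times L^2$. Hence the completion embeds injectively.

If $\Phi\in W^{2,\infty}$, apply (12) in the original chart. Korn's second inequality and (4) then bound $\|\theta\|_{H^1}$. The reverse bound is immediate. Moreover, $\mathcal U^0_\Phi$ is dense in the usual space, because $P$ is Lipschitz and $\partial\omega_0$ is a finite union of arcs. $\square$

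### Proof of Lemma 3

The limit $\sigma=(N,M,m)$ is tangential, since $n_k\to n$ in $L^2$. Define
$$Y^\alpha=Ma^\alpha,\qquad W=\partial_\alpha n\otimes Y^\alpha,\qquad T=N+W+\tfrac12n\otimes m,$$
and define $Y_k^\alpha$, $W_k$ and $T_k$ in the same way. Note that $TP=T$.

Inserting (3) into (2) shows that equilibrium is equivalent to the two equations
$$\int_\omega T:\nabla_\Phi u\,d\xi=\int_\omega f\cdot u\,d\xi+\int_{\partial\omega}g\cdot u\,ds,\tag{14}$$
$$\int_\omega\big(Y^\alpha\cdot\partial_\alpha\phi-(\phi\cdot n)\operatorname{tr}W+\tfrac12m\cdot\phi\big)d\xi=\int_{\partial\omega}h\cdot P\phi\,ds\tag{15}$$
for all $u,\phi\in C_c^\infty(\Omega;\mathbb R^3)$. By mollification, (14) extends to Lipschitz $u$ with compact support in $\Omega$. The difficulty is that $W_k$ is a product of two weakly convergent sequences and is bounded only in $L^1$.

Extend the stresses, and the fields $f_k,Y_k^\alpha,W_k,T_k$, by zero outside $\omega$. Extend the charts to uniformly Lipschitz maps on $\mathbb R^2$. Extend the normals by one linear operator that is bounded in both $H^1$ and $L^\infty$. Constants below do not depend on $k$, and we pass to subsequences freely.

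We may assume that
$$\mu_k=(|T_k|+|f_k|+|\nabla n_k|^2+|\nabla n|^2)\,d\xi+|g_k|\,ds\ \overset*\rightharpoonup\ \mu .$$
Let $Z$ be the countable set of atoms of $\mu$ in $\Omega$. Below, $B$ is an open disc of radius at most 1 with $\bar B\subset\Omega$. It may meet the free boundary.

*Step 1: a compensation estimate.* We claim that
$$\Big|\int zT_k\,d\xi\Big|\le c\,\mu_k(B)\|\nabla z\|_2\tag{16}$$
for every $z\in H^1\cap L^\infty$ with compact support in $B$.

Fix $i$ and put $X^\alpha=(T_ka_k^\alpha)_i$. By (14), $\operatorname{div}X$ is a measure with $|\operatorname{div}X|\le\mu_k$ in $B$. Let $X_0$ be the convolution of its restriction to $B$ with $\xi/(2\pi|\xi|^2)$. Then $\|X_0\|_{L^{3/2}(B)}\le c\mu_k(B)$.

The field $X-X_0$ is divergence free in $B$, so it equals $\nabla^\perp\psi$ for some $\psi\in W^{1,1}(B)$ of mean zero. The Sobolev–Poincaré inequality gives $\|\psi\|_{L^2(B)}\le c\mu_k(B)$.

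Since $T_kP_k=T_k$, we have $(T_k)_{il}=X\cdot\nabla\Phi_k^l$. Hence
$$\int z(T_k)_{il}=\int zX_0\cdot\nabla\Phi_k^l-\int\psi\,\nabla^\perp z\cdot\nabla\Phi^l_k .$$
Together with $\|z\|_{L^3}\le c\|\nabla z\|_2$, this proves (16).

*Step 2: large oscillations contribute only atoms.* Let $F:\mathbb R^3\to\mathbb R$ be Lipschitz and $C^1$ with $F(0)=0$, and put $z_k=F(n_k-n)$. We claim that every weak* limit $\nu$ of $z_kW_k$ in $\Omega$ is concentrated on $Z$.

We have $z_k\to0$ in $L^2$, while $T_k-W_k$ is bounded in $L^2$. Thus $\nu$ is also the limit of $z_kT_k$, and $|\nu|\le c\mu$. For $\varphi\in C_c^\infty(B)$ with $|\varphi|\le1$,
$$\limsup_k\|\nabla(\varphi z_k)\|_2\le c\mu(\bar B)^{1/2}.$$
So (16) gives $|\nu|(B)\le c\mu(\bar B)^{3/2}$. By differentiation of measures, $|d\nu/d\mu|(\xi)\le c\mu(\{\xi\})^{1/2}$ for $\mu$-almost every $\xi$. This proves the claim.

*Step 3: the limit of the moments.* Equation (15) and mollification give
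$$\Big|\int Y_k^\alpha\cdot\partial_\alpha\phi\Big|\le c\|\phi\|_\infty\tag{17}$$
for $\phi\in H^1\cap L^\infty$ with compact support in $\Omega$.

Let $Y_k^\alpha\rightharpoonup\bar Y^\alpha$ in $L^2$. Test (17) with a smooth field supported in $\omega$, multiplied by a component of $\Phi_k-\Phi$. Since $\Phi_k\to\Phi$ uniformly, we obtain $Y_k^\alpha\otimes(a^k_\alpha-a_\alpha)\to0$ in distributions on $\omega$. But $Y^\alpha_k\otimes a^k_\alpha=M_k$. Hence $M=\bar Y^\alpha\otimes a_\alpha$, that is, $\bar Y^\alpha=Y^\alpha$.

*Step 4: the limit of $W_k$.* Write the weak* limit of $W_k$ in $\Omega$ as $W\,d\xi+\nu$. Fix a row $i$ and $\delta>0$, and put $d_k=(n_k^i-n^i)/\delta$. The $i$-th row of $W_k$ splits as
$$W_k^i=(1-\cos d_k)\,W_k^i+Y_k^\alpha\,\partial_\alpha(\delta\sin d_k)+\cos d_k\,\partial_\alpha n^i\,Y_k^\alpha .$$
We treat the three terms in turn.

- By Step 2, the limit of the first term is concentrated on $Z$.
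- For the second, test (17) with $\delta\sin d_k$ times a smooth field. Since $\sin d_k\to0$ in $L^2$, the limit of this term has total variation at most $c\delta$, with $c$ independent of $\delta$.
- The third term converges weakly in $L^1$ to $W^i$. This follows from Step 3, because $\cos d_k\,\partial_\alpha n^i\to\partial_\alpha n^i$ strongly in $L^2$.

Thus $|\nu|(\Omega\setminus Z)\le c\delta$ for every $\delta$, and $\nu$ is concentrated on $Z$.

Points in the plane have zero capacity. For $\xi_0\in Z$ we can therefore choose $\varphi_l\in C_c^\infty(\Omega)$ whose supports shrink to $\xi_0$ and which satisfy
$$0\le\varphi_l\le1,\qquad\varphi_l(\xi_0)=1,\qquad\|\nabla\varphi_l\|_2\to0.\tag{18}$$
The weak* limit of $T_k$ is $T\,d\xi+\nu$. Passing to the limit in (16) gives
$$\Big|\int\varphi_lT\,d\xi+\int\varphi_l\,d\nu\Big|\le c\|\nabla\varphi_l\|_2.$$
Since $T\in L^1$, it follows that $\nu(\{\xi_0\})=0$. Hence $\nu=0$, so $W_k\overset*\rightharpoonup W$ and $T_k\overset*\rightharpoonup T$ as measures on $\Omega$.

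*Step 5: the force equation.* The vectors $a_k^\alpha$ need not converge strongly, so we use test functions defined in the ambient space.

Fix $\xi_0\in\bar\omega\cap\Omega$ and $R\le1/(2\Lambda)$ with $\bar B_R(\xi_0)\subset\Omega$. Choose $\eta\in C_c^\infty(B_R(\xi_0))$ equal to 1 on $B_{R/2}(\xi_0)$. Let $U$ be a smooth vector field with compact support in the ball $\mathbb B\subset\mathbb R^3$ of radius $R/(4\Lambda)$ about $\Phi(\xi_0)$.

By (1), for large $k$ the field $U\circ\Phi_k$ vanishes on $\bar\omega\cap\operatorname{supp}\nabla\eta$. For $u_k=\eta\,U\circ\Phi_k$ we thus have
$$T_k:\nabla_{\Phi_k}u_k=T_k:\eta\,\nabla U(\Phi_k).$$
The last factor converges uniformly on $\bar\omega$. By Step 4 and the weak convergence of the loads, (14) holds on $\Phi$ for $u=\eta\,U\circ\Phi$.

Now let $u$ be smooth and supported in $B_{R/(8\Lambda^2)}(\xi_0)$. The chart $\Phi$ is bi-Lipschitz on $\bar\omega\cap\bar B_R(\xi_0)$. Hence $u=\eta\,U\circ\Phi$ on $\bar\omega$ for some Lipschitz field $U$ with compact support in $\mathbb B$. Mollifying $U$ approximates $u$ uniformly on $\bar\omega$ and weak* in $W^{1,\infty}(\omega)$. Since $T\in L^1$, equation (14) holds for $u$. A partition of unity gives (14) in general.

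*Step 6: the moment equation.* Let $\phi\in C_c^\infty(B;\mathbb R^3)$. The terms of (15) containing $Y_k^\alpha$ and $m_k$ converge. So does the boundary term, because $n_k\to n$ strongly in $L^2(\partial\omega)$. For the remaining term, write
$$\int(\phi\cdot n_k)\operatorname{tr}W_k=\int(\phi\cdot n)\operatorname{tr}W_k+\int\phi\cdot(n_k-n)\operatorname{tr}W_k.$$

The mollifications of $\phi\cdot n$ converge in $H^1$ and boundedly almost everywhere. By (16) and the $L^2$ bound on $T_k-W_k$, the error they cause in the first integral tends to zero uniformly in $k$. Step 4 then shows that this integral tends to $\int(\phi\cdot n)\operatorname{tr}W$.

By Step 2, the second integral tends to $\int\phi\cdot d\nu'$, where $\nu'$ is a vector measure concentrated on $Z$. Thus (15) holds on $\Phi$ up to the additional term $\int\phi\cdot d\nu'$.

Test this identity with $\varphi_le$, where $\varphi_l$ is as in (18) and $e\in\mathbb R^3$. Every term of (15) tends to zero, since $Y^\alpha,m\in L^2$, $W\in L^1$ and $h\in L^2(\partial\omega)$. Hence $\nu'$ has no atoms, and so $\nu'=0$. A partition of unity gives (15) for all $\phi$. $\square$
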